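# Dilated min-max receding horizon control attains every $l^2$-gain above the optimum for strictly feasible constrained linear systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A min-max receding horizon law with no terminal set or terminal cost is shown to approach the best $l^2$-gain that any causal controller can achieve for a constrained linear system. We assume a stabilizable plant, positive definite weights, convex constraints and bounded disturbances. We also assume that a finite gain remains achievable when the constraints are slightly tightened. The law solves the $\mathcal H_\infty$ dynamic programming problem exactly, with each predicted successor state multiplied by a factor slightly greater than one. For a gain within $\varepsilon$ of the optimum, a horizon of order $\varepsilon^{-4/3}\log(1/\varepsilon)$ gives recursive feasibility, input-to-state stability and the gain bound on any prescribed compact subset of the interior of the largest possible region. The factor cannot be omitted in general: without it, a scalar plant can be driven from the origin to infinity at every horizon length. It can be omitted if only the inputs are constrained and no open loop eigenvalue lies outside the unit circle.**

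Keywords: **Robust control, constrained model predictive control, $\mathcal H_\infty$ control, dynamic programming, terminal conditions.**

## I. INTRODUCTION

Model Predictive Control (MPC) replaces an infinite horizon problem by a sequence of finite horizon problems. Without disturbances this replacement is well understood. For constrained linear systems a long horizon recovers optimal performance [1]. It also gives stability without terminal conditions [2], [3], on any compact subset of the interior of the viability kernel [4] (see [5] for recent work). This paper asks whether the same is true of the disturbance gain of min-max MPC.

Min-max MPC over feedback policies was developed in [6], and $l^2$-gain bounds were obtained using an $\mathcal H_\infty$ cost in [7], [8], [9]. These designs presuppose a terminal law that already has the required gain and satisfies the constraints on a robustly invariant set. For linear plants the terminal law is taken to be linear. The optimization then enlarges the region of operation, but the certified gain is no better than that of an admissible linear controller. This can exceed the optimum by an arbitrary factor (Section V-B). Terminal conditions can be avoided by tightening the constraints of a nominal problem [10], but that approach requires sufficiently small disturbances and does not address the optimal gain.

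Buerger, Cannon and Kouvaritakis [11] gave an active set solver for the input-constrained $\mathcal H_\infty$ problem, later extended to state constraints [12]. The problem in [11] has no terminal constraint. Its gain bound is stated for those initial states which the closed loop itself steers into an invariant set of the unconstrained optimal law, and the argument uses an inequality between the optimal costs for successive horizons. It is left open whether a long horizon enforces such an inequality, which gains can be reached, and what happens when the unconstrained law has no admissible invariant set.

We answer these questions for positive definite weights, under a strict feasibility assumption. A long horizon alone is not sufficient. For every unstable pole $a>1$ there is a scalar problem in which the law of [11] diverges at every horizon, although a static controller does better than the specified gain (Theorem 10). An arbitrarily small dilation of the prediction model removes the obstruction. The resulting law achieves any gain above the optimum over all causal nonlinear controllers, on any compact subset of the interior of the largest possible region (Theorem 7). The horizon required is polynomial in the reciprocal of the excess gain. For input-constrained plants with no eigenvalue outside the unit circle, dilation is unnecessary (Theorem 9). Finally, the $N$-step problem determines the square of the optimal gain to within $O(1/N)$, and this order is exact (Theorem 5 and Section V-C).

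Dilating the model is a classical device. It underlies regulators with a prescribed degree of stability [13] and the finite computation of contractive sets [14]. Splitting the state between several controllers is the basis of interpolation methods [15], [16]. The new step is Lemma 4, which transfers the state from a finite horizon min-max policy to an infinite horizon policy at an exponential rate, under persistent disturbances and with no increase in gain.

## II. PROBLEM STATEMENT

The plant is

$$x_{t+1}=f(x_t,u_t,w_t)=Ax_t+Bu_t+Dw_t, \tag{1}$$

with $(A,B)$ stabilizable and $x_t\in\mathcal X$, $u_t\in\mathcal U$, $w_t\in\mathcal W$. The three sets are closed and convex and contain the origin in their interiors. The sets $\mathcal U$ and $\mathcal W$ are bounded. The input-constrained case of [11] is $\mathcal X=\mathbb R^{n_x}$. For $Q,R\succ0$ we define

$$\ell(x,u)=\|x\|_Q^2+\|u\|_R^2\quad\text{if }x\in\mathcal X,$$

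and $\ell(x,u)=\infty$ otherwise. The smallest eigenvalue of $Q$ is denoted $q$.

A *controller* is any rule that selects $u_t\in\mathcal U$ as a function of $x_0,w_0,\dots,w_{t-1}$. This includes nonlinear and time-varying state feedback with memory. A controller has *gain* $\gamma$ if, for $x_0=0$,

$$\sum_{t<T}\ell(x_t,u_t)\le\gamma^2\sum_{t<T}\|w_t\|^2 \tag{2}$$

for all $T$ and all disturbance sequences in $\mathcal W$. Let $\gamma^*$ be the infimum of the achievable gains.

Let $\mathcal X_\infty$ be the set of initial states from which some controller keeps $T^{-1}\sum_{t<T}\ell(x_t,u_t)$ bounded, uniformly in $T$ and in the disturbances. This set is convex, since controllers can be combined convexly. From outside $\mathcal X_\infty$, no controller can keep the state in a bounded subset of $\mathcal X$, or satisfy (2) for any $\gamma$ even with an additive constant. If $\mathcal X$ is bounded, $\mathcal X_\infty$ is the maximal robust control invariant set.

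*Assumption 1:* For some $\delta\in(0,1)$ there is a controller $\pi_0$ with finite gain $\gamma_0$ whose trajectories from the origin satisfy $(x_t,u_t)\in(1-\delta)(\mathcal X\times\mathcal U)$.

This assumption is in force throughout. It holds whenever $A$ is Schur stable and $\mathcal X=\mathbb R^{n_x}$. By scaling, if $\gamma^*<\infty$ for $\mathcal W$, then it holds for $\sigma\mathcal W$ with any $\sigma\in(0,1)$. Among the disturbance amplitudes that permit a finite gain, it therefore excludes at most one.

For a *dilation* $\alpha\ge1$, we define $V_0=0$ and

$$V_{j+1}(x)=\min_{u\in\mathcal U}\sup_{w\in\mathcal W}\Big\{\ell(x,u)-\gamma^2\|w\|^2+V_j\big(\alpha f(x,u,w)\big)\Big\}, \tag{3}$$

with $V_\infty=\sup_jV_j$. This is the closed loop min-max problem for the *dilated plant* $x^+=\alpha f(x,u,w)$, whose matrices are $(\alpha A,\alpha B,\alpha D)$. The receding horizon law applies the minimizer $u_N^*(x_t)$ associated with $V_N(x_t)$ to the true plant (1). We do not assume that (3) is concave in $w$.

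*Lemma 1:* (i) The functions $V_j$ are convex, lower semicontinuous and nondecreasing in $j$, and $V_j(x)\ge q\|x\|^2$ for $j\ge1$. When the minimum in (3) is finite, it is attained at a unique point.

(ii) If a controller for the dilated plant, started at $x$, ensures $\sum_{t<j}(\ell(x_t,u_t)-\gamma^2\|w_t\|^2)\le L$ for all disturbances, then $V_j(x)\le L$.

(iii) If $V_\infty(x)<\infty$, then some $u\in\mathcal U$ satisfies $\ell(x,u)+V_\infty(\alpha f(x,u,w))\le V_\infty(x)+\gamma^2\|w\|^2$ for all $w\in\mathcal W$.

*Proof:* Convexity and lower semicontinuity are preserved by suprema and by minimization over the compact convex set $\mathcal U$. The choice $w=0$ gives $V_1\ge q\|x\|^2\ge V_0$, and monotonicity follows by induction. Uniqueness follows from $R\succ0$. Part (ii) follows by induction on $j$, conditioning on $w_0$.

For (iii), let $u$ be a limit point of $u_j^*(x)$. Monotonicity and lower semicontinuity give $\ell(x,u)+V_i(\alpha f(x,u,w))\le V_\infty(x)+\gamma^2\|w\|^2$ for every $i$ and $w$. Now let $i\to\infty$. □

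We fix an arbitrary $\bar\gamma>\gamma^*$. For $\gamma\in(\gamma^*,\bar\gamma]$ we write

$$\varepsilon=\min\{1,\gamma-\gamma^*\},\qquad \tau=\alpha-1,\qquad \omega=\gamma^2\max_{w\in\mathcal W}\|w\|^2 .$$

The symbols $c\le 1$ and $C$ denote positive constants that may change from line to line. They depend on the problem data, on $\bar\gamma$, and on the compact set of initial states where one is specified. They do not depend on $\gamma$, $\alpha$ or $N$.

## III. COMPARISON OF FINITE AND INFINITE HORIZON COSTS

This section has three parts. We first construct storage functions that tolerate a small additional perturbation of the state. We then use this tolerance to bound $V_\infty$ at a slightly contracted state by a finite horizon cost. Lastly we apply the same construction to estimate $\gamma^*$.

### A. Storage functions with a reserve

*Definition 1:* A convex function $H:\mathbb R^{n_x}\to[0,\infty]$ with $H(0)=0$ is a *reserve function* for $(\alpha,\gamma)$, with radius $r\in(0,\infty]$ and weight $\kappa>0$, if for every $z$ with $H(z)<\infty$ there is $v\in\mathcal U$ such that

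$$\ell(z,v)+H\big(\alpha f(z,v,w)+e\big)\le H(z)+\gamma^2\|w\|^2+\kappa\|e\|^2 \tag{4}$$

for all $w\in\mathcal W$ and $\|e\|\le r$.

Taking $e=0$ shows by induction that $V_j\le H$. At $z=0$, taking $w=0$ and $e=0$ forces $v=0$. Hence

$$q\|x\|^2\le V_\infty(x)\le H(x)\ \text{ for all }x,\qquad H(x)\le\kappa\|x\|^2\ \text{ for }\|x\|\le r. \tag{5}$$

We will often use the fact that $H(\theta x)\le\theta H(x)$ for $\theta\in[0,1]$, which holds for any convex function that vanishes at the origin.

*Lemma 2:* For $\gamma\in(\gamma^*,\bar\gamma]$ there is a reserve function for $(1,\gamma)$ with $r=c\varepsilon$ and $\kappa=C/\varepsilon$. If $A$ is Schur stable and $\mathcal X=\mathbb R^{n_x}$, one can take $r=\infty$.

*Proof:* Let $\pi_1$ be a controller with gain $\gamma^*+\varepsilon/4$, and let $\theta=\varepsilon/(4\gamma_0+4)$. From the origin, the controller $(1-\theta)\pi_1+\theta\pi_0$ keeps its trajectories in $(1-\theta\delta)(\mathcal X\times\mathcal U)$. By the triangle inequality it has gain $\gamma'=\gamma^*+\varepsilon/2$.

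Consider the perturbed plant $x^+=f(x,u,w)+e$. Choose $K$ so that $A+BK$ is Schur stable, and add $K\xi_t$ to the input, where

$$\xi_{t+1}=(A+BK)\xi_t+e_t,\qquad \xi_0=0.$$

This adds $\xi_t$ to the unperturbed state. If $\|e_t\|\le c\varepsilon$ for all $t$, with $c$ sufficiently small, then $(\xi_t,K\xi_t)\in\theta\delta(\mathcal X\times\mathcal U)$, so the constraints hold. In the Schur stable case with $\mathcal X=\mathbb R^{n_x}$ we take $K=0$, and no bound on $e_t$ is needed.

With sums and $l^2$-norms taken over $t<T$, there is a constant $c_1$ such that

$$\sum_t\ell(x_t,u_t)\le\big(\gamma'\|\mathbf w\|+c_1\|\mathbf e\|\big)^2\le\gamma^2\|\mathbf w\|^2+\kappa\|\mathbf e\|^2 .$$

The second inequality holds by Cauchy–Schwarz if $\gamma'^2/\gamma^2+c_1^2/\kappa\le1$. This is satisfied by $\kappa=2\bar\gamma c_1^2/\varepsilon$.

Let $H$ be the limit of the recursion (3) for the perturbed plant, with disturbance $(w,e)$ and penalty $\gamma^2\|w\|^2+\kappa\|e\|^2$. The proof of Lemma 1 applies unchanged. Parts (i) and (ii) show that $H$ is convex and $H(0)=0$, and part (iii) gives (4). □

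*Lemma 3:* For $\gamma\in(\gamma^*,\bar\gamma]$ and $0\le\tau\le c\varepsilon^2$, there is a reserve function for $(1+\tau,\gamma)$ with radius $c\varepsilon$ and weight $C/\varepsilon$.

*Proof:* Take $H$, $r=c\varepsilon$ and $\kappa$ from Lemma 2, and let $\omega'=\omega+\kappa r^2\le C$. We may assume that

$$0<\tau\le\min\{1,\ q/(8\kappa),\ qr^2/(72\omega')\},$$

since the right-hand side is at least a constant multiple of $\varepsilon^2$. Let $M=\omega'/\tau$. We show that $H$, redefined as $\infty$ outside $\{H\le M\}$, is a reserve function for $(\alpha,\gamma)$ with radius $r/4$ and weight $2\kappa$.

Suppose $H(z)\le M$. Let $v$ be the input supplied by Definition 1 for $H$, and write $f=f(z,v,w)$. Then $q\|f\|^2\le H(f)\le M+\omega\le2\omega'/\tau$. Given $\|e'\|\le r/4$, set $z^+=\alpha f+e'$ and

$$e=\alpha z^+-f=(\alpha^2-1)f+\alpha e'=(\alpha-\alpha^{-1})z^++\alpha^{-1}e'. \tag{6}$$

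The middle expression gives $\|e\|\le3\tau\|f\|+r/2\le r$. Therefore (4), for the undilated plant, yields

$$\ell(z,v)+H(\alpha z^+)\le H(z)+\gamma^2\|w\|^2+\kappa\|e\|^2\le M+\omega'=\alpha M. \tag{7}$$

Since $H(\alpha z^+)\ge\alpha H(z^+)$, we obtain $H(z^+)\le M$ and

$$H(\alpha z^+)\ge H(z^+)+\tau q\|z^+\|^2.$$

The last expression in (6) gives

$$\kappa\|e\|^2\le8\kappa\tau^2\|z^+\|^2+2\kappa\|e'\|^2\le\tau q\|z^+\|^2+2\kappa\|e'\|^2 .$$

Substituting these two bounds into the first inequality of (7) completes the proof. □

### B. Transfer from a finite horizon policy

An optimal $n$-step policy may end in a state from which recovery is impossible. It therefore cannot simply be followed by a second controller. Instead we run it alongside the policy of a reserve function and reduce its share of the state to zero before it expires. The reserve grows in proportion to the share it has already received, so the transfer is exponentially fast.

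*Lemma 4:* Suppose there is a reserve function for $(\alpha,\gamma)$ with radius $r$ and weight $\kappa$. Let $n=2m+1$ with $m\geq 1$, and let $V_n(x)<\infty$. Suppose that on every trajectory $y_0=x,y_1,\dots$ of the dilated plant under the optimal $n$-step policy, at least $m$ of the states $y_1,\dots,y_{2m}$ have norm at most $\rho$. Then, with $s=\min\{q/\kappa,\,r/\rho\}$,

$$V_\infty(\theta x)\le\theta\,V_n(x)\qquad\text{for }0\le\theta\le1-(1+s)^{-m}. \tag{8}$$

If $V_n(x)\le L$, the hypothesis on the trajectories holds with

$$\rho^2=(L/m+3\omega)/q. \tag{9}$$

*Proof:* We construct a controller for the dilated plant from $x_0=\theta x$. It maintains a decomposition

$$x_k=(1-b_k)y_k+b_kz_k,\qquad b_0=1-\theta,\quad y_0=x,\quad z_0=0.$$

While $b_k<1$, it applies $u_k=(1-b_k)\hat u_k+b_kv_k$. Here $\hat u_k=u^*_{n-k}(y_k)$, and $v_k$ is the input in (4) at $z_k$. After observing $w_k$, it sets $y_{k+1}=\alpha f(y_k,\hat u_k,w_k)$ and

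$$s_k=\begin{cases}\min\{s,\ b_k^{-1}-1\}&\text{if }\|y_{k+1}\|\le\rho,\\ 0&\text{otherwise,}\end{cases}$$

$$b_{k+1}=(1+s_k)b_k,\qquad z_{k+1}=\frac{\alpha f(z_k,v_k,w_k)+s_ky_{k+1}}{1+s_k}.$$

The decomposition is preserved, because

$$(1-b_{k+1})y_{k+1}+b_{k+1}z_{k+1}=(1-b_k)y_{k+1}+b_k\alpha f(z_k,v_k,w_k)=\alpha f(x_k,u_k,w_k).$$

Since $(1-\theta)(1+s)^m\ge1$, we have $b_k=1$ for some $k\le2m$. From then on $x_k=z_k$, and the controller applies $v_k$.

Define $\Phi_k=(1-b_k)V_{n-k}(y_k)+b_kH(z_k)$, omitting the first term once $b_k=1$. If $b_k<1$, then $n-k-1\ge1$. Hence (3) and Lemma 1(i) give

$$(1-b_{k+1})V_{n-k-1}(y_{k+1})\le(1-b_k)\big[V_{n-k}(y_k)-\ell(y_k,\hat u_k)+\gamma^2\|w_k\|^2\big]-b_ks_kq\|y_{k+1}\|^2 .$$

Also $\|s_ky_{k+1}\|\le r$, so convexity of $H$ and (4) give

$$b_{k+1}H(z_{k+1})\le b_k\big[H(z_k)-\ell(z_k,v_k)+\gamma^2\|w_k\|^2\big]+b_k\kappa s_k^2\|y_{k+1}\|^2 .$$

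We add these inequalities and use $\kappa s_k\le q$ and the convexity of $\ell$ to obtain

$$\Phi_{k+1}+\ell(x_k,u_k)\le\Phi_k+\gamma^2\|w_k\|^2. \tag{10}$$

Once $b_k=1$, (10) follows from (4) with $e=0$. Since $\Phi_k\ge0$, every partial sum of $\ell(x_k,u_k)-\gamma^2\|w_k\|^2$ is at most $\Phi_0=\theta V_n(x)$. Lemma 1(ii) now gives (8).

For the last assertion, summing (3) along the trajectory gives $q\sum_{k\le2m}\|y_k\|^2\le L+n\omega\le mq\rho^2$. Thus at most $m$ of these states have norm greater than $\rho$. □

### C. Estimation of the optimal gain

Let $\gamma_N$ be the infimum of those $\gamma>0$ for which $V_N(0)=0$ when $\alpha=1$. This is the optimal gain over $N$ steps.

*Theorem 5:* Under Assumption 1, $\ \gamma_N^2\le\gamma^{*2}\le\gamma_N^2+C/N$ for all $N\ge1$.

*Proof:* The first inequality follows from Lemma 1(ii). For the second, fix a reserve function $H$ for $(1,\bar\gamma)$, with radius $r$ and weight $\kappa$, and set

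$$\bar\omega=\bar\gamma^2\max_{w\in\mathcal W}\|w\|^2,\quad\rho^2=\frac{4\bar\omega}q,\quad s=\min\Big\{\frac q\kappa,\frac r\rho\Big\},\quad m=\Big\lfloor\frac{N-1}4\Big\rfloor,\quad b=\frac1{sm}.$$

By enlarging $C$, we may assume that $N$ is large enough that $m\geq1$ and $b<1$. Take $\gamma\in(\gamma_N,\bar\gamma]$, so that $V_j(0)=0$ for $j\le N$.

We divide time into blocks of $2m$ steps and maintain a decomposition $x=ay+a'y'+bz$ with $a+a'=1-b$. Initially $y=z=0$. Each block starts with $a'=0$, $y'=0$ and $V_{N-2m}(y)\le2m\bar\omega$. At step $k=0,\dots,2m-1$ of a block, $y$ uses the input $u^*_{N-2m-k}(y)$, $y'$ uses $u^*_{N-k}(y')$, and $z$ uses the input in (4). The plant receives the corresponding convex combination, and all three components are advanced with the observed disturbance.

Whenever the successor $y^+$ satisfies $\|y^+\|\le\rho$ and $a>0$, we set $\sigma=\min\{a,bs\}$ and make three changes:

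- multiply the successor of $y'$ by $a'/(a'+\sigma)$;
- add $e=\sigma y^+/b$ to the successor of $z$;
- replace $(a,a')$ by $(a-\sigma,a'+\sigma)$.

Together these leave $x$ unchanged, and $\|e\|\le r$.

Consider $\Phi=aV_{N-2m-k}(y)+a'V_{N-k}(y')+bH(z)$. The changes reduce the first term by at least $\sigma q\|y^+\|^2$. By convexity they do not increase the second term. They add $b\kappa\|e\|^2\le\sigma q\|y^+\|^2$ to the bound that (4) gives for the third. As in (10), it follows that

$$\Phi^++\ell(x,u)\le\Phi+\big((1-b)\gamma^2+b\bar\gamma^2\big)\|w\|^2. \tag{11}$$

Within a block, the $2m$ successors of $y$ satisfy $q\sum\|y^+\|^2\le4m\bar\omega$. At least $m$ of them therefore have norm at most $\rho$. Since $mbs=1$, the block ends with $a=0$. The quantity $V_{N-k}(y')$ starts at zero and increases by at most $\bar\omega$ per step, so the block ends with $V_{N-2m}(y')\le2m\bar\omega$. We can therefore start the next block with $(a',y')$ in the role of $(a,y)$, without changing $\Phi$.

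Since $\Phi$ starts at zero, (11) gives $\gamma^{*2}\le\gamma^2+b\bar\gamma^2$. Letting $\gamma\downarrow\gamma_N$ completes the proof. □

## IV. CLOSED LOOP STABILITY AND DISTURBANCE ATTENUATION

The analysis proceeds in three steps. We first show that $V_\infty$ is bounded on compact subsets of $\operatorname{int}\mathcal X_\infty$, however close $\gamma$ is to $\gamma^*$. We then derive a dissipation inequality for the closed loop from Lemma 4, using the fact that the true successor state is $1/\alpha$ times the predicted one. Lastly we identify a class of plants for which dilation is unnecessary.

*Lemma 6:* Let $\mathcal K\subset\operatorname{int}\mathcal X_\infty$ be compact. There are constants $c,C$ such that, for $\gamma\in(\gamma^*,\bar\gamma]$, $0\le\tau\le c\varepsilon^2$ and $x\in\mathcal K$,

$$V_\infty(x)\le C\min\{\varepsilon^{-1},\ \varepsilon^{-3}\|x\|^2\}.$$

*Proof:* Choose $\theta\in(0,1)$ so that $\theta^{-2}\mathcal K$ lies in the convex hull of finitely many points of $\mathcal X_\infty$. By combining their controllers, we obtain for each $\bar x\in\theta^{-2}\mathcal K$ a controller with $\sum_{t<T}\ell\le CT$. We combine this with $\pi_0$, using weights $\theta$ and $1-\theta$. The result is a controller for (1) from $\theta\bar x$ that also satisfies $\sum_{t<T}\ell\le CT$. Its trajectories $(\tilde x_t,\tilde u_t)$ lie in $\sigma(\mathcal X\times\mathcal U)$, where $\sigma=1-(1-\theta)\delta<1$.

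To control the dilated plant, we supply the disturbances $\alpha^{-t}w_t\in\mathcal W$ to this controller and apply $u_t=\alpha^t\tilde u_t$. Then $x_t=\alpha^t\tilde x_t$. If $\alpha^n\sigma\le1$, the constraints hold for $n$ steps, and $V_n(\theta\bar x)\le Cn$ by Lemma 1(ii).

For $n=2m+1$, the radius $\rho$ in (9) is then bounded by a constant. With the reserve function of Lemma 3, we have $s\ge c\varepsilon$. Hence some $m\le C/\varepsilon$ satisfies $(1+s)^{-m}\le1-\theta$. For this $m$, the requirement $\alpha^n\sigma\le1$ holds when $\tau\le c\varepsilon^2$ with $c$ sufficiently small. Lemma 4 gives $V_\infty(\theta^2\bar x)\le C/\varepsilon$.

The quadratic bound follows from this estimate when $\|x\|>r=c\varepsilon$, and from (5) otherwise. □

*Theorem 7:* Let Assumption 1 hold, and let $\mathcal K\subset\operatorname{int}\mathcal X_\infty$ be compact. There are constants $c,C$ with the following property. Suppose that $\gamma\in(\gamma^*,\bar\gamma]$, that $\alpha=1+\tau$ with $0<\tau\le c\varepsilon^2$, and that

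$$N\ge C(\varepsilon^2\tau)^{-1/3}\log(2/\tau). \tag{12}$$

Then, for every $x_0\in\mathcal K$ and every disturbance sequence in $\mathcal W$, the plant (1) under $u_t=u_N^*(x_t)$ has the following properties.

(i) The optimization is feasible at all times, and $x_t\in\mathcal X$.

(ii) For all $T$,

$$\sum_{t<T}\big(\|x_t\|_Q^2+\|u_t\|_R^2\big)\le V_N(x_0)+\gamma^2\sum_{t<T}\|w_t\|^2, \tag{13}$$

where $V_N(x_0)\le C\varepsilon^{-3}\|x_0\|^2$.

(iii) The closed loop is exponentially input-to-state stable:

$$q\|x_t\|^2\le\alpha^{-t}V_N(x_0)+\gamma^2\sum_{k<t}\alpha^{k-t}\|w_k\|^2. \tag{14}$$

If $\mathcal X$ is bounded, or if $A$ has no eigenvalue on the unit circle, then (12) can be replaced by

$$N\ge C\varepsilon^{-1}\log(2/\tau). \tag{15}$$

*Proof:* Let $L=\max\{\omega/\tau,\ \sup_{\mathcal K}V_\infty\}$. By Lemma 6, $L\le C/\tau$. Set $m=\lfloor N/2\rfloor-1$ and $n=2m+1\le N-1$. We prove by induction that $V_N(x_t)\le L$, which holds for $t=0$.

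If $V_N(x_t)\le L$, then $u_t$ is defined, and (3) gives

$$V_n(\alpha x_{t+1})\le V_{N-1}(\alpha x_{t+1})\le V_N(x_t)-\ell(x_t,u_t)+\gamma^2\|w_t\|^2\le L+\omega. \tag{16}$$

We apply Lemma 4 at $x=\alpha x_{t+1}$, with $\theta=1/\alpha$ and the reserve function of Lemma 3. Since $1-1/\alpha\ge\tau/2$, this is permitted provided that

$$m\log(1+s)\ge\log(2/\tau). \tag{17}$$

We verify (17) separately in the three cases.

*General case.* Condition (12) ensures $m\ge(\varepsilon^2\tau)^{-1/3}$. Then (9), at level $L+\omega$, gives $\rho\le C(\varepsilon/\tau)^{1/3}$. Hence $s\ge c(\varepsilon^2\tau)^{1/3}$, and (17) follows if the constant in (12) is large enough.

*Bounded $\mathcal X$.* The states $y_1,\dots,y_{2m}$ lie in $\mathcal X$, so $\rho$ can be taken constant. Then $s\ge c\varepsilon$, and (15) implies (17).

*No eigenvalue on the unit circle.* We split the state into its stable and antistable components. For small $c$, this splitting is uniform in $\alpha$. Since the inputs and $x_0$ are bounded, the stable components of $x_{t+1}$ and of all the $y_k$ are bounded by a constant. Solving for the antistable component backwards from $y_{2m}$ gives

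$$\|y_k\|\le C+C\lambda^{2m-k}\|y_{2m}\|$$

for a fixed $\lambda<1$. Here $q\|y_{2m}\|^2\le L+(n+1)\omega$. Under (15), the product $\lambda^m\|y_{2m}\|$ is bounded by a constant, and hence so are $y_1,\dots,y_m$. Again $s\ge c\varepsilon$, and (17) follows.

In each case Lemma 4 gives

$$\alpha V_N(x_{t+1})\le\alpha V_\infty(x_{t+1})\le V_n(\alpha x_{t+1}).$$

Combining this with (16), we obtain

$$\alpha V_N(x_{t+1})\le V_N(x_t)-\ell(x_t,u_t)+\gamma^2\|w_t\|^2. \tag{18}$$

The right-hand side is at most $L+\omega\le\alpha L$. This completes the induction and proves (i). Summing (18) gives (13), and iterating it gives (14). The bound on $V_N(x_0)$ follows from Lemma 6. □

With $\tau=c\varepsilon^2$, the horizons in (12) and (15) are of order $\varepsilon^{-4/3}\log(1/\varepsilon)$ and $\varepsilon^{-1}\log(1/\varepsilon)$ respectively. By the definitions in Section II, no controller satisfies a bound of the form (13) with $\gamma<\gamma^*$ at the origin, or with any $\gamma$ outside $\mathcal X_\infty$. The range of gains and the region in Theorem 7 are therefore optimal up to their boundaries.

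*Remark 8:* A terminal cost $\|x\|_P^2$ with $0\preceq P\preceq Q$ may be included in Theorem 7. The resulting $j$-step costs lie between $V_j$ and $V_{j+1}$, which is all that the proof requires.

*Theorem 9:* Let Assumption 1 hold with $\mathcal X=\mathbb R^{n_x}$, and suppose that $A$ has no eigenvalue outside the unit circle. Let $\alpha=1$, $\gamma>\gamma^*$ and $\eta\in(0,1)$, and let $\mathcal K\subset\mathbb R^{n_x}$ be compact. For all sufficiently large $N$, the closed loop trajectories from $\mathcal K$ are uniformly bounded and satisfy

$$(1-\eta)\sum_{t<T}\ell(x_t,u_t)\le V_N(x_0)+\gamma^2\sum_{t<T}\|w_t\|^2 \tag{19}$$

for all $T$, with $V_N(0)=0$. If $A$ is Schur stable, the required horizon is independent of $\mathcal K$.

*Proof:* For a stabilizable pair with no eigenvalue outside the unit circle, every state can be steered asymptotically to the origin, in the absence of disturbances, by inputs in any prescribed neighbourhood of zero [17]. Adding such an input sequence in $\delta\mathcal U$ to $\pi_0$ shows that $\mathcal X_\infty=\mathbb R^{n_x}$. By Lemma 6 with $\bar\gamma=\gamma$, the function $V_\infty$ is bounded on each compact set by a multiple of $\|x\|^2$.

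Let $\mathcal B$ be the compact set of all successors $f(x,u,w)$ with $q\|x\|^2\le2\omega$, $u\in\mathcal U$ and $w\in\mathcal W$. Define

$$L=\sup_{\mathcal K\cup\mathcal B}V_\infty,\qquad\mathcal S=\{x:q\|x\|^2\le L+\omega\},\qquad\eta'=\min\{\eta,\ \omega/(L+\omega)\}.$$

For any fixed $\theta\in(0,1)$, Lemmas 2 and 4 give $V_\infty(\theta x)\le V_{N-1}(x)$ on $\mathcal S$ for all large $N$. The point $x$ is a convex combination of $\theta x$ and $2x$, with weight $(1-\theta)/(2-\theta)$ on $2x$. Choosing $\theta$ close to one, we therefore obtain

$$V_N(x)\le V_\infty(x)\le V_{N-1}(x)+(1-\theta)V_\infty(2x)\le V_{N-1}(x)+\eta'q\|x\|^2\quad\text{on }\mathcal S. \tag{20}$$

Suppose $V_N(x_t)\le L$. By (3),

$$V_{N-1}(x_{t+1})\le V_N(x_t)-\ell(x_t,u_t)+\gamma^2\|w_t\|^2, \tag{21}$$

so $x_{t+1}\in\mathcal S$. If $q\|x_t\|^2\le2\omega$, then $x_{t+1}\in\mathcal B$ and $V_N(x_{t+1})\le L$. Otherwise (20) and (21) give $V_N(x_{t+1})\le L-2\omega+\omega+\omega=L$. Hence the state remains in $\mathcal S$. Substituting (20) into (21) for $t\ge1$ and summing gives (19).

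If $A$ is Schur stable, Lemma 2 allows $r=\infty$. Then $s=q/\kappa$ in Lemma 4 for every $x$, and $V_\infty(x)\le\kappa\|x\|^2$ globally. Thus (20) holds on all of $\mathbb R^{n_x}$ for large $N$, which gives (19). Boundedness follows from the boundedness of the inputs. □

Since $\gamma>\gamma^*$ and $\eta$ are arbitrary, the undilated law attains every gain above $\gamma^*$ for these plants.

## V. EXAMPLES

All three examples have $\mathcal X=\mathbb R^{n_x}$.

### A. Divergence at every horizon without dilation

Consider

$$x^+=ax+u+w,\qquad |u|\le1,\quad |w|\le d,\qquad Q=R=1, \tag{22}$$

with $a>1$ and $0<d<1/a$, and let $p=1+a^2$. From the origin, the law $u=-ax$ gives $x_t=w_{t-1}$ and $|u_t|\le ad<1$. Hence Assumption 1 holds and $\gamma^{*2}\le p$. The same law shows that, for $\gamma^2>p$, the unconstrained infinite horizon cost is $Px^2$ with $P\le p$. The next result therefore covers the terminal cost used in [11].

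*Theorem 10:* For every $a>1$ and $\gamma_1^2>p$, there is $d\in(0,1/a)$ with the following property. For every $\gamma\ge\gamma_1$, every terminal cost $V_0(x)=Px^2$ with $0\le P\le p$, and every $N\ge1$, the receding horizon law with $\alpha=1$ gives $x_t\to\infty$ when $x_0=0$ and $w_t\equiv d$.

*Proof:* Let $\bar x=(1-d)/(a-1)$ and $\beta=p\gamma_1^2/(\gamma_1^2-p)$. We have $\bar x>d$, and $\bar x\to1/a$ as $d\uparrow1/a$. We can therefore choose $d$ so that

$$p\bar x<\gamma_1^2d,\qquad\beta(\bar x-d)<ad. \tag{23}$$

Each $V_j$ is finite, even and convex. We show by induction that it is differentiable at every point of $[-\bar x,\bar x]$, with $|V_j'(x)|\le2p|x|$. This holds for $j=0$.

Assume it holds for $j$, and define the even convex function

$$Z(z)=\max_{|w|\le d}\{V_j(z+w)-\gamma^2w^2\}.$$

For $0\le z\le\bar x-d$, the first inequality in (23) excludes $w=\pm d$ as maximizers. Every maximizer thus satisfies $V_j'(z+w)=2\gamma^2w$, and hence $|w|\le pz/(\gamma^2-p)$. The right derivative of $Z$ is the largest value of $V_j'(z+w)$ over the maximizers, so $Z'_+(z)\le2\beta z$.

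Let $\hat z(x)$ minimize $(z-ax)^2+Z(z)$ over $z\in\mathbb R$. This function of $x$ is continuous, and $0\le\hat z(x)\le ax$ for $x\ge0$. We claim that

$$\hat z(x)>x-d\qquad\text{for }0\le x\le\bar x. \tag{24}$$

For $x<d$ this is immediate. For $d\le x\le\bar x$, the right derivative of the objective at $z=x-d$ is at most $-2ad+2\beta(\bar x-d)$. This is negative by (23), which proves (24).

Since $x-d\ge ax-1$ for $x\le\bar x$, the input $\hat z(x)-ax$ lies strictly inside $[-1,1]$ on a neighbourhood of $[0,\bar x]$. It is therefore the optimal input there, and on $[0,\bar x]$ we have

$$V_{j+1}'(x)=2x+2a\big(ax-\hat z(x)\big)\in[0,2px].$$

This completes the induction.

Now take $j=N-1$ and $w_t\equiv d$. By (24) and continuity, $x_{t+1}-x_t$ is bounded below by a positive constant while $x_t\in[0,\bar x]$. The state therefore eventually exceeds $\bar x$. From then on, $x_{t+1}-\bar x\ge a(x_t-\bar x)$ for every admissible input. □

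For instance, (23) holds with $a=2$, $d=0.48$ and $\gamma_1^2=7$, while $\gamma^{*2}\le5$. The mechanism is that a sufficiently small excursion beyond $\bar x$ causes little damage within the horizon, so the optimizer permits it. The theorem includes arbitrarily large $\gamma$, and hence includes cases in which every stage is concave in $w$. By Theorem 7, any sufficiently small dilation together with a long horizon restores stability and the gain bound.

### B. Comparison with linear terminal laws

Let $E\in\mathbb R^{2\times3}$ have unit columns that sum to zero. Let $\mathcal U$ be the unit $l^1$-ball in $\mathbb R^3$, and let $\mathcal W=E\mathcal U$, a regular hexagon. Consider

$$x_1^+=w,\qquad x_2^+=x_1+Eu,\qquad \ell=\|x_1\|^2+M\|x_2\|^2+\|u\|^2,$$

with $x_1,x_2\in\mathbb R^2$ and $M>0$. Assumption 1 holds with $u=0$. The input of least $l^1$-norm with $Eu=-x_1$ satisfies $\|u\|^2\le\frac43\|x_1\|^2$ and keeps $x_2=0$. Hence $\gamma^{*2}\le7/3$ for every $M$.

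A linear controller, static or dynamic, responds to $w_0$ with $u_1=Kw_0$, where $K\mathcal W\subseteq\mathcal U$. Its squared gain is at least $M\|I+EK\|^2$. The only preimage in $\mathcal U$ of a column of $E$ is the corresponding coordinate vector. Thus $EK=-I$ would force $KE=-I_3$, which is impossible because $E$ has rank two. The admissible matrices $K$ form a compact set, so $\|I+EK\|$ is bounded away from zero.

Any gain certified through a linear terminal law therefore grows at least in proportion to $\sqrt M$. In contrast, Theorem 7 gives every gain above $\sqrt{7/3}$, for each $M$.

### C. Sharpness of Theorem 5

Consider

$$x_1^+=w,\qquad x_2^+=x_1+u+w,\qquad |u|\le\tfrac12,\quad|w|\le1,\qquad Q=I,\quad R=1.$$

With $w_t\equiv1$, the long run average cost is at least $\min_{|u|\le1/2}\{1+u^2+(2+u)^2\}=7/2$. Hence $\gamma^{*2}\ge7/2$.

Let $u$ be the projection of $-x_1$ onto $[-\frac12,\frac12]$. For $|x_1|,|w|\le1$ and $\sigma\in\{1,\frac32\}$, we claim that

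$$x_1^2+u^2+(x_1+u+w)^2\le\tfrac72x_1^2+\sigma(w^2-x_1^2). \tag{25}$$

This is immediate for $|x_1|\le\frac12$. For $x_1\in[\frac12,1]$, maximizing over $w$ reduces it to $(x_1-1)^2\ge0$ when $\sigma=1$, and to $(2x_1-1)(1-x_1)\ge0$ when $\sigma=\frac32$. Negative $x_1$ follows by symmetry.

Extend $w_0,\dots,w_{N-1}$ by zeros. We sum (25) from the origin, using $\sigma=1$ up to and including a time at which $|w_t|$ is largest, and $\sigma=\frac32$ afterwards. This gives

$$\sum_{t<N}\ell(x_t,u_t)\le\tfrac72\sum_{t<N}w_t^2-\tfrac12\max_tw_t^2\le\Big(\frac72-\frac1{2N}\Big)\sum_{t<N}w_t^2.$$

Therefore $\gamma^{*2}=7/2$ and $\gamma^{*2}-\gamma_N^2\ge1/(2N)$.

## VI. CONCLUSIONS

For strictly feasible constrained linear systems with positive definite weights, min-max receding horizon control with a slightly dilated model attains every $l^2$-gain above the optimum. It does so on any compact subset of the interior of the largest possible region, and no invariant set or terminal controller has to be computed. Without dilation, the law can be unstable at every horizon. It still attains these gains for input-constrained plants with no eigenvalue outside the unit circle.

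The results concern the exact solution of (3), and they do not bound the cost of computing it. Dilation preserves the form of the problem, so for polyhedral constraints the solvers of [11], [12] apply whenever their concavity and regularity conditions hold. Those conditions need not hold for $\gamma$ close to $\gamma^*$, and an efficient solver for that range remains to be found. We have also not shown that the closed loop horizon bounds (12) and (15) are the best possible.
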